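\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\title{A short proof of the spectral form of the whole-cube bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samorodnitsky derived the OpenAI whole-cube bound from a theorem which bounds the size of a binary code through the multiplicity of a sufficiently large eigenvalue of a connected subset of the cube. We prove this theorem, with the same constant, by adding up eigenvalue equations over the code and applying the Cauchy--Schwarz inequality twice. No Fourier transform and no matrix-valued functions are needed. A second short argument removes the connectivity assumption and allows the average of the $m$ largest eigenvalues to replace an eigenvalue of multiplicity $m$.
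\end{abstract}

\section{Introduction}

This note gives an elementary proof of the main theorem of \cite{S26}, a spectral statement which implies the whole-cube bound of OpenAI \cite{OpenAI} for binary codes. The complete proof is in Section~\ref{sec:main} and can be read on its own. Apart from basic linear algebra, it uses only the fact that a connected graph has a positive top eigenfunction.

{\it What is new}: Most of the work in \cite{S26} goes into an upper bound on the trace of the square of a certain matrix. It is obtained there from a function on the cube with values in the positive semidefinite cone, a matrix inequality for this function, and Fourier analysis of matrix-valued convolutions. We observe that the bound follows directly from one linear identity between matrix entries, identity (\ref{eq:sum}) below. Two ingredients are borrowed. Attaching a projection to each codeword and counting the overlaps of these projections is the method of \cite{OpenAI} (see also \cite{Barg}). Weighting by the top eigenfunction, and using Cauchy--Schwarz with these weights, comes from \cite{S26}.

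Throughout, a code of length $n$ and distance $d \ge 1$ is a nonempty set $C \subseteq \cube$ whose distinct elements differ in at least $d$ coordinates. We write $A(n,d)$ for the largest size of such a code, and
\[
R(\delta) ~=~ \limsup_{n \to \infty} \frac1n \log_2 A(n,\lfloor \delta n \rfloor).
\]
For $B \subseteq \cube$, we write $A_B$ for the adjacency matrix of the subgraph of the cube induced by $B$.

\begin{theorem}[\cite{S26}]
\label{thm:main}
Let $B \subseteq \cube$ be connected, let $\lambda_1$ be the largest eigenvalue of $A_B$, and let $\lambda$ be a positive eigenvalue of $A_B$ of multiplicity $m$. If $\lambda^2/\lambda_1 \ge n-2d+1$, then every code $C$ of length $n$ and distance $d$ satisfies
\[
|C| ~\le~ 2d \cdot \frac{|B|}{m}.
\]
\end{theorem}

The case $\lambda = \lambda_1$, which yields the first bound of \cite{MRRW}, is due to Friedman and Tillich \cite{FT} for linear codes and to Navon and Samorodnitsky \cite{NS} in general; another proof is in \cite{S23}. For general $B$ and $\lambda$, the only earlier proof we know is the one in \cite{S26}. The arguments of \cite{OpenAI,Barg} for the whole-cube bound work with harmonic spaces on the levels of a Hamming ball, and their extensions in \cite{GJL,Salmon} use representation theory. Alrabiah and Guruswami \cite{AG} independently reached the same asymptotic bound through classical--quantum channels.

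Using a normalization taken from \cite{AG}, we also prove a stronger statement. It is not needed for Theorem~\ref{thm:main}.

\begin{proposition}
\label{pro:average}
Let $B \subseteq \cube$ span at least one edge, and let $\lambda_1$ be the largest eigenvalue of $A_B$. Let $1 \le m \le |B|$, and let $\mu$ be the average of the $m$ largest eigenvalues of $A_B$, counted with multiplicity. If $\mu^2/\lambda_1 \ge n-2d+1$, then every code $C$ of length $n$ and distance $d$ satisfies $|C| \le 2d \cdot |B|/m$.
\end{proposition}

Either statement, applied to a Hamming ball, gives the whole-cube bound. Let $H$ be the binary entropy function and let $\Gamma(\alpha,\beta) = \frac{2(\alpha-\beta)(1-\alpha-\beta)}{\sqrt{\alpha(1-\alpha)}}$.

\begin{corollary}[\cite{OpenAI,AG}]
\label{cor:rate}
Let $0 < \delta \le \frac12$ and $0 \le \beta < \alpha \le \frac12$. If $\Gamma(\alpha,\beta) > 1-2\delta$, then
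\[
R(\delta) ~\le~ H(\alpha) - H(\beta).
\]
\end{corollary}

{\bf Discussion: the role of multiplicities}.

It is suggested in \cite{S26} that sets other than balls might give better bounds. We do not settle this. However, Proposition~\ref{pro:average} shows that such a set need not have any repeated eigenvalues: in Theorem~\ref{thm:main} one may take $m$ to be the number of eigenvalues that are at least $\lambda$. Moreover, a sum of top eigenvalues can be bounded from below by test functions. This is how we prove the corollary, so that the exact spectrum of the ball and the roots of Krawtchouk polynomials, both used in \cite{S26}, are not required.

\section{Proofs}

We add points of the cube modulo $2$, write $|x|$ for the Hamming weight of $x$, and denote the unit vectors by $e_1,\dots,e_n$.

\subsection{Proof of Corollary~\ref{cor:rate}}

Decreasing $\alpha$ slightly if necessary, assume $\alpha < \frac12$. Let $n$ be large, let $B$ be the ball of radius $r = \lfloor \alpha n + n^{2/3} \rfloor$ around $0$, let $b = \lfloor \beta n \rfloor$, and let $m = \binom{n}{b}$. We estimate the quantities $\lambda_1$ and $\mu$ of Proposition~\ref{pro:average}.

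Put $c = \sqrt{r/(n-r)} \le 1$. For $f \in \R^B$, sum the inequality $2f(S)f(T) \le c f(S)^2 + c^{-1} f(T)^2$ over the edges $\{S,T\}$ of $B$, with $|T| = |S|+1$. This gives
\[
\lambda_1 ~\le~ \max_{0 \le j \le r} \big(c(n-j) + j/c\big) ~=~ 2\sqrt{r(n-r)} ~=~ 2\sqrt{\alpha(1-\alpha)} \cdot n + o(n).
\]

For $\mu$ we use product functions, modelled on the mixed-qubit states of \cite{AG}. Choose $0 < \theta < \pi/4$ with $(1-2\beta)\cos 2\theta = 1-2\alpha$, and view $h_0 = (\cos\theta,\sin\theta)$ and $h_1 = (-\sin\theta,\cos\theta)$ as functions on $\{0,1\}$. The $m$ functions $u_z(S) = \prod_i h_{z_i}(S_i)$, where $|z| = b$, are orthonormal for the counting measure on the cube. If $A$ is the adjacency matrix of the whole cube, then
\[
\langle u_z, A u_z \rangle ~=~ (n-2b)\sin 2\theta ~=~ 2\sqrt{(\alpha-\beta)(1-\alpha-\beta)} \cdot n + O(1).
\]
Under the product distribution $u_z^2$, the weight $|S|$ has mean $(n-b)\sin^2\theta + b\cos^2\theta = \alpha n + O(1)$ and variance at most $n/4$. By Chebyshev's inequality, the mass outside $B$ is $O(n^{-1/3})$. Let $A'$ be $A_B$ padded with zeros to a matrix indexed by the cube. Since $A$ has operator norm $n$, we get $\langle u_z, A' u_z \rangle = \langle u_z, A u_z \rangle + o(n)$, uniformly in $z$.

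The spectrum of the bipartite graph $B$ is symmetric about $0$ and $m \le |B|/2$, so $A'$ and $A_B$ have the same $m$ largest eigenvalues. By Ky Fan's principle \cite{Fan}, the sum of the $m$ largest eigenvalues of a real symmetric matrix is at least the sum of the values of its quadratic form on any $m$ orthonormal vectors. Hence $\mu \ge 2\sqrt{(\alpha-\beta)(1-\alpha-\beta)} \cdot n - o(n)$, and $\mu^2/\lambda_1 \ge \Gamma(\alpha,\beta) \cdot n - o(n)$. For large $n$ the proposition therefore applies with $d = \lfloor \delta n \rfloor$, and gives $A(n,d) \le 2d|B|/m = 2^{(H(\alpha)-H(\beta)+o(1))n}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

All vectors and matrices are indexed by $B$, and entries outside $B$ are read as zero. For a matrix $M$, let $\|M\|^2$ be the sum of the squares of its entries. Let $W_x(S) = (-1)^{\sum_i x_i S_i}$.

Since $B$ is connected, the Perron--Frobenius theorem gives $\phi > 0$ on $B$ with $A_B \phi = \lambda_1 \phi$. For $x \in C$, let $P_x$ be the matrix of the orthogonal projection of $\R^B$ onto the $m$-dimensional space $\big\{ W_x f/\sqrt{\phi} : A_B f = \lambda f \big\}$. Set
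\[
Q ~=~ \sum_{x \in C} P_x, \qquad Q_i ~=~ \sum_{x \in C} (-1)^{x_i} P_x \quad (1 \le i \le n).
\]
We bound $\sum_i \|Q_i\|^2$ from below using the eigenvalues, and from above using the distance.

Each column of $P_x$ has the form $g = W_x f/\sqrt{\phi}$ with $A_B f = \lambda f$. As $W_x(S+e_i) = (-1)^{x_i} W_x(S)$, the eigenvalue equation at $S \in B$ reads $\lambda \sqrt{\phi(S)}\, g(S) = \sum_i (-1)^{x_i} \sqrt{\phi(S+e_i)}\, g(S+e_i)$. Adding these equations over $x \in C$, we get for all $S,T \in B$
\begin{equation}
\label{eq:sum}
\lambda \sqrt{\phi(S)} \; Q(S,T) ~=~ \sum_{i=1}^n \sqrt{\phi(S+e_i)} \; Q_i(S+e_i,T).
\end{equation}
Since $\sum_i \phi(S+e_i) = \lambda_1 \phi(S)$, the Cauchy--Schwarz inequality gives, after cancelling $\phi(S)$, that $\lambda^2 Q(S,T)^2 \le \lambda_1 \sum_i Q_i(S+e_i,T)^2$. Summing over $S,T \in B$,
\begin{equation}
\label{eq:lower}
\sum_{i=1}^n \|Q_i\|^2 ~\ge~ \frac{\lambda^2}{\lambda_1} \|Q\|^2 ~\ge~ (n-2d+1) \|Q\|^2.
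\end{equation}

Next, the numbers $\tr(P_x P_y) = \|P_x P_y\|^2$ are nonnegative, their sum over $x,y \in C$ is $\|Q\|^2$, and they equal $m$ when $x = y$. Distinct codewords have $|x+y| \ge d$, so
\begin{equation}
\label{eq:upper}
\sum_{i=1}^n \|Q_i\|^2 ~=~ \sum_{x,y \in C} \big(n-2|x+y|\big) \tr(P_x P_y) ~\le~ (n-2d) \|Q\|^2 + 2d\,|C|m.
\end{equation}

Together, (\ref{eq:lower}) and (\ref{eq:upper}) give $\|Q\|^2 \le 2d\,|C|m$. The $|B|$ diagonal entries of $Q$ add up to $|C|m$, so by Cauchy--Schwarz $(|C|m)^2 \le |B| \cdot \|Q\|^2 \le |B| \cdot 2d\,|C|m$. Thus $|C|m \le 2d\,|B|$. \qed

We add two comments. First, when $B$ is the whole cube and $\lambda = n-2r$, the projection $P_x$ is diagonal in the basis $\{W_z\}$, and its diagonal is the indicator of the sphere of radius $r$ around $x$. The argument is then the classical double count behind the Johnson and Elias--Bassalygo bounds. Identity (\ref{eq:sum}) lets the same count go through when the projections do not commute.

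Second, $Q$ has the same nonzero eigenvalues as the $|C|m \times |C|m$ Gram matrix of \cite{S26}, so $\|Q\|^2 \le 2d\,|C|m$ is the trace estimate proved there. Inequality (\ref{eq:upper}) and the last step also appear in the OpenAI argument (see \cite[Theorem~5.1]{Barg}). The saving is in (\ref{eq:lower}), whose derivation replaces both lemmas and the Fourier computation of \cite{S26}. In \cite{OpenAI,Barg}, the corresponding step requires the construction of an isometry from harmonic spaces and their transition coefficients.

\section{Proof of the remaining claim}

\subsubsection*{Proof of Proposition~\ref{pro:average}}

We keep the conventions of the first paragraph of Section~\ref{sec:main}, and put $N = |C|m$. Write $A_B = \sum_i X_i$, where $X_i$ is the adjacency matrix of the edges of $B$ in direction $i$. Let $P$ be the orthogonal projection onto the span of $m$ orthonormal eigenvectors for the $m$ largest eigenvalues, so that $\tr(A_B P) = m\mu$. This time let $P_x(S,T) = W_x(S) P(S,T) W_x(T)$. Then $P_x$ is an orthogonal projection of rank $m$, and $\tr(X_i P_x) = (-1)^{x_i} \tr(X_i P)$.

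Let $L$ be the positive semidefinite square root of $\sum_{x \in C} P_x$, so that $\|L\|^2 = N$. Let $L^+$ be the inverse of $L$ on its range and zero on its kernel, and put $E_x = L^+ P_x L^+$. (These matrices form the ``pretty good measurement'' used in \cite{AG}, where its expected decoding distance is estimated as in the third item below.) Each $E_x$ is positive semidefinite, and $\sum_x E_x$ is the orthogonal projection onto the range of $L$. This range contains that of $P_x$, so $L E_x L = P_x$.

On real symmetric matrices, the symmetric bilinear form $[Y,Z] = \tr(LYLZ)$ is positive semidefinite, because $[Y,Y] = \|L^{1/2} Y L^{1/2}\|^2$. Let $Y_i = \sum_{x \in C} (-1)^{x_i} E_x$. We compute three sums.

\begin{itemize}
\item Since $L E_x L = P_x$,
\[
\sum_i [X_i,Y_i] ~=~ \sum_i \sum_{x \in C} (-1)^{x_i} \tr(X_i P_x) ~=~ |C| \tr(A_B P) ~=~ \mu N.
\]

\item For $z \in \cube$, define $g_z \in \R^B$ by $g_z(S) = L(S,S+z)$. Then $\sum_z \langle g_z,g_z \rangle = N$, and
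\[
\sum_i [X_i,X_i] ~=~ \sum_{i,S,T} L(S,T) L(S+e_i,T+e_i) ~=~ \sum_z \langle g_z, A_B g_z \rangle ~\le~ \lambda_1 N.
\]

\item The numbers $[E_x,E_y] = \tr(P_x E_y)$ lie between $0$ and $\tr E_y$, and their sum over $x,y \in C$ is $\tr L^2 = N$. Also $\sum_x \tr E_x \le |B|$. Hence
\[
\sum_i [Y_i,Y_i] ~=~ \sum_{x,y \in C} \big(n-2|x+y|\big) \tr(P_x E_y) ~\le~ (n-2d) N + 2d\,|B|.
\]
\end{itemize}

By Cauchy--Schwarz, the square of the first sum is at most the product of the other two. Therefore $\frac{\mu^2}{\lambda_1} N \le (n-2d)N + 2d\,|B|$, and the assumption on $\mu$ gives $N \le 2d\,|B|$. \qed

\begin{thebibliography}{99}

\bibitem{AG}
O. Alrabiah and V. Guruswami, {\it Binary code rate bounds via classical--quantum channels}, arXiv:2608.09347, 2026.

\bibitem{Barg}
A. Barg, {\it Comments on the recent improvements of the MRRW bounds}, arXiv:2609.01860, 2026.

\bibitem{Fan}
K. Fan, {\it On a theorem of Weyl concerning eigenvalues of linear transformations I}, Proc. Nat. Acad. Sci. USA 35 (1949), 652--655.

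\bibitem{FT}
J. Friedman and J.-P. Tillich, {\it Generalized Alon--Boppana theorems and error-correcting codes}, SIAM J. Discrete Math. 19 (2005), 700--718.

\bibitem{GJL}
W. Gay, F. G. Jeronimo, and L. Liu, {\it The Honeycomb framework for code bounds}, arXiv:2608.20287, 2026.

\bibitem{MRRW}
R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, {\it New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities}, IEEE Trans. Inform. Theory 23 (1977), 157--166.

\bibitem{NS}
M. Navon and A. Samorodnitsky, {\it Linear programming bounds for codes via a covering argument}, Discrete Comput. Geom. 41 (2009), 199--207.

\bibitem{OpenAI}
OpenAI, {\it Ten advances in mathematics and theoretical computer science}, Chapter 2, 2026. \texttt{https://cdn.openai.com/pdf/ten-proofs-oai.pdf}

\bibitem{Salmon}
A. Salmon, {\it The half-rate linear programming bound for binary codes is $\frac12-\frac1\pi$}, arXiv:2609.03736, 2026.

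\bibitem{S23}
A. Samorodnitsky, {\it One more proof of the first linear programming bound for binary codes and two conjectures}, Israel J. Math., 2023.

\bibitem{S26}
A. Samorodnitsky, {\it On the OpenAI whole-cube bound}, arXiv preprint, September 2026.

\end{thebibliography}

\end{document}
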